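# Wireless Feedback Control with Variable Packet Length on a Shared Channel: The Exact Stability Region of Synchronized Loops with Private Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ control loops that send variable-length packets over one wireless channel. The controllers share a slot clock, but each observes only its own plant and its own acknowledgments. The plants are linear, unstable and one-step controllable, packet lengths are bounded, and quantization is neglected. We determine exactly when some policy keeps the average quadratic cost finite. For ergodic finite-state fading, with positive error probabilities that are nondecreasing in the interference, a simple policy is stabilizing whenever any policy is: follow a periodic timetable and fall silent for a while after each success. For the static collision channel we obtain a closed-form condition for any number of different plants and links. It says that a union of $N$ random rectangles must have expected area less than one. For identical loops with spectral radius $\rho$ and packet error probability $g(l)$ at length $l$, the condition is $\min_l g(l)\rho^{2lH_N}<1$, where $H_N=1+1/2+\dots+1/N$.

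## I. Introduction

In the Industrial Internet of Things, many wireless networked control systems (WNCSs) operate side by side in the same spectrum. A basic design question is how many unstable processes one channel can stabilize. In [1], stability conditions for a single loop with packet losses were developed. In [2], Huang *et al.* let the controller trade delay for reliability through the packet length, and showed that one loop can be stabilized iff $\min_l g(l)\rho^{2l}<1$. They noted that their policy does not fit time-division access, and suggested a separate frequency channel for each loop. In [3], an exact condition was obtained for several processes served by one gateway, which schedules all transmissions.

When the controllers are separate devices, none of them knows which other loops urgently need the channel. In [4] and [5], random-access and carrier-sensing policies for this situation were designed and analyzed. These works treat particular classes of policies. To our knowledge, the limit over all decentralized policies has not been determined. The difficulty is that a failed packet is ambiguous. If noise caused it, the controller should transmit more, and if a collision caused it, the controller should perhaps transmit less. A converse must also cover policies that use the plant state, randomize, or signal through deliberate collisions.

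We solve this problem for controllers with a common clock and private acknowledgments (ACKs). The contributions are as follows.

1) For ergodic finite-state fading and positive error probabilities that are monotone in the interference, we derive a necessary and sufficient stability condition over all such policies (Theorem 1).

2) For the static collision channel, we put this condition in closed form for arbitrary $N$, plants and links (Theorem 2). If each of $N$ identical loops needs a fraction $\theta$ of the channel when alone, the condition is $\theta H_N<1$. For small $\theta$ the channel thus supports about $0.56\,e^{1/\theta}$ loops, whereas fixed time division supports fewer than $1/\theta$.

3) On the same channel, we find the limits for a central scheduler and, up to the boundary, for deterministic finite-state controllers without a common clock (Theorem 3). For identical loops, we also extend the logarithmic law to spatial reuse and to capture of single-slot packets (Theorem 4).

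Several ideas come from other fields. Mixing transmission probabilities over many scales, at a logarithmic price, goes back to [6]. That a station follows a fixed schedule until it hears of a success is basic in the wake-up problem [7]. Recursion (10) below defines the weighted potential of Hart and Mas-Colell [8], here for the airport game [9]. The clockless result adapts the protocol-sequence method of Massey and Mathys [10].

## II. System Model

Loop $i\in\mathcal N=\{1,\dots,N\}$ controls the process
$$
\mathbf x_{i,t+1}=\mathbf A_i\mathbf x_{i,t}+\mathbf B_i\mathbf u_{i,t}+\mathbf w_{i,t},\qquad \mathbf x_{i,0}=\mathbf 0. \tag{1}
$$
The disturbances $\mathbf w_{i,t}$ are independent zero-mean Gaussian vectors with covariance $\mathbf R_i\succ0$. The spectral radius of $\mathbf A_i$ is $\rho_i>1$. We write
$$
b_i=2\ln\rho_i,\qquad b(S)=\max_{i\in S}b_i,\qquad b(\emptyset)=0 .
$$

### A. Controller-Side Operation

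Each loop operates as in [2]. When controller $i$ has no packet in the air, it either idles for one slot or starts a packet with length $l$ in a nonempty set $\mathcal L_i\subseteq\{1,\dots,L\}$. A packet started in slot $t$ occupies slots $t,\dots,t+l-1$. It carries the predictive control $\mathbf K_i\mathbf A_i^{l-1}\mathbf x_{i,t}$ without quantization error.

**Assumption 1.** The gains satisfy $\mathbf A_i+\mathbf B_i\mathbf K_i=\mathbf 0$.

### B. Shared Channel

The unobserved fading state $h_t$ is an irreducible aperiodic finite Markov chain. It describes all links jointly and is unaffected by transmissions. A packet of loop $i$ in slots $t,\dots,t+l-1$ fails with probability
$$
g_i(l;\,h_t,\dots,h_{t+l-1};\,Y_t,\dots,Y_{t+l-1}),
$$
where $Y_k$ is the set of other loops transmitting in slot $k$. Formally, there are independent uniform variables $\zeta_{i,k}\in[0,1]$, called *coins*. A packet of loop $i$ ending in slot $k$ fails iff $\zeta_{i,k}$ is at most its failure probability. Coins, fading and disturbances are mutually independent.

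**Assumption 2.** Each $g_i$ is positive and does not decrease when any $Y_k$ is enlarged. The smallest value of the $g_i$ is denoted by $g_{\min}$.

The main example is the *static collision channel*. A packet that overlaps another packet fails. Any other packet of loop $i$ fails with probability $g_i(l)\in(0,1)$.

### C. Actuator-Side Operation

A packet that does not fail is *delivered* in its last slot, and the actuator applies its content in that slot. In all other slots the input is zero. At the end of each packet, its sender learns whether it was delivered.

The age of information $d_{i,t}$ is $t$ minus the starting slot of the last packet delivered to actuator $i$ before slot $t$. If there is none, $d_{i,t}=t$. By (1) and Assumption 1,
$$
\mathbf x_{i,t}=\sum_{k=0}^{d_{i,t}-1}\mathbf A_i^k\mathbf w_{i,t-1-k}.
$$
Hence, when the transmission times do not depend on the disturbances,
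$$
\mathbb E\|\mathbf x_{i,t}\|^2=\sum_{k\ge0}\mathbb P(d_{i,t}>k)\,\mathrm{Tr}\big(\mathbf A_i^k\mathbf R_i(\mathbf A_i^k)^\top\big). \tag{2}
$$
The trace is at least a positive constant times $e^{b_ik}$, and is $O(e^{(b_i+\epsilon)k})$ for every $\epsilon>0$.

## III. Control with Variable-Length Packets on a Shared Channel

### A. Problem Formulation

In a *local policy*, the decision of controller $i$ in slot $t$ is any measurable function of $t$, its own plant states up to time $t$, its own past decisions and ACKs, and a random seed. The seed may be shared by all controllers, and is independent of the coins, fading and disturbances. The policies may be designed jointly offline. The controllers cannot sense the channel.

Given weights $\mathbf Q_i\succ0$, a policy is *stabilizing* if
$$
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i\in\mathcal N}\mathbb E\big[\mathbf x_{i,t}^\top\mathbf Q_i\mathbf x_{i,t}\big]<\infty. \tag{3}
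$$
The problem is to determine when a stabilizing local policy exists.

### B. Timetable-and-Rest Solution

A *timetable* of period $F$ assigns to each loop a list of disjoint packets, with admissible lengths, inside slots $0,\dots,F-1$. Packets of different loops may overlap. For nonempty $S\subseteq\mathcal N$, suppose that the loops in $S$ send all their listed packets and the others are silent. Let $q(S)$ be the probability that all these packets fail, maximized over the initial fading state.

We combine timetables with a *rest rule*. Each loop first wakes up in some fixed slot, and is then *active* until it has a delivery. After each delivery it rests for $W$ slots and wakes up again. Only active loops transmit.

In the *timetable-and-rest policy*, all loops wake up in slot $0$ and the timetable is repeated periodically. Each loop sends those of its listed packets that start while it is active.

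To analyze the rest rule, divide time into blocks of $F$ slots. Call a block *quiet* if it contains no delivery, and no wake-up after its first slot.

**Lemma 1.** Consider policies, indexed by $W$, that obey the rest rule and whose transmission times do not depend on the disturbances. Suppose that $F$ and $\epsilon>0$ do not depend on $W$, and that every block starting with active set $S\ne\emptyset$ satisfies
$$
\mathbb P(\text{the block is quiet}\mid\text{past})\le e^{-F(b(S)+\epsilon)}. \tag{4}
$$
Then the policy is stabilizing for all large $W$.

*Proof.* Fix a loop $i$ and $m$ consecutive blocks. In these blocks each loop has at most $mF/W+1$ deliveries, and at most that many wake-ups. So at most $\delta m+2N$ blocks are not quiet, where $\delta=2NF/W$.

Let $Z$ count the quiet blocks in which $i$ is active, and put $\beta=e^{-F(b_i+\epsilon)}$. By (4) and successive conditioning, $\mathbb E z^Z\le(1+\beta z)^m$ for $z\ge1$. If $i$ is active throughout, then $Z\ge(1-\delta)m-2N$. By Markov's inequality, this has probability at most
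$$
z^{2N}\big((\beta+1/z)z^{\delta}\big)^m .
$$
Choose $z$ large, and then $W$ large, so that $(\beta+1/z)z^\delta\le e^{-F(b_i+\epsilon/2)}$ for every $i$.

If $d_{i,t}>k$, then loop $i$ was active throughout the last $k/F-O(1)$ complete blocks before $t$, where the constant does not depend on $t$ or $k$. Thus $\mathbb P(d_{i,t}>k)=O(e^{-(b_i+\epsilon/2)k})$ uniformly in $t$, and (2) is bounded. ∎

Condition (4) only requires that *some* active loop succeeds quickly. That loop then rests and leaves the channel to the others.

### C. Practical Implementation Issues

Each controller stores its part of the timetable, the slot number modulo $F$, and a rest counter. No messages are exchanged between loops. The required $F$ and $W$ can be large near the boundary of the stability region, and the cost grows exponentially with $W$. Our results concern finiteness of $J$. We do not claim that this policy minimizes it.

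## IV. Stability Condition of the Control System

We first give a criterion for instability that also covers state-dependent policies, for which (2) can fail. Let $D_i(s,T)$ be the event that loop $i$ has no delivery in slots $s,\dots,s+T-1$. Let $\mathcal G_s$ be the $\sigma$-field generated by the seed, all past and future disturbances, $h_0,\dots,h_s$, and the coins of slots before $s$.

**Lemma 2.** Consider any causal policy, local or not. Suppose there is $c>0$ such that, for all $s\ge0$ and $T\ge1$,
$$
\sum_{i\in\mathcal N}e^{b_iT}\,\mathbb P\big(D_i(s,T)\mid\mathcal G_s\big)\ge c\quad\text{a.s.} \tag{5}
$$
Then $J=\infty$.

*Proof.* Choose a complex unit vector $\mathbf v_i$ with $\mathbf v_i^*\mathbf A_i=\lambda_i\mathbf v_i^*$ and $|\lambda_i|=\rho_i$. On $D_i(s,T)$ we have $\mathbf v_i^*\mathbf x_{i,s+T}=\lambda_i^{T}\xi_i$, where
$$
\xi_i=\mathbf v_i^*\mathbf x_{i,s}+\sum_{k=0}^{T-1}\lambda_i^{-k-1}\mathbf v_i^*\mathbf w_{i,s+k}
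$$
is $\mathcal G_s$-measurable. The term with $k=0$ is independent of all the other terms, and its real or imaginary part is a nondegenerate Gaussian variable. So there is $\eta>0$, independent of $s$ and $T$, such that the event $\{\min_i|\xi_i|^2\ge\eta\}$ has probability at least $1/2$.

Integrating (5) over this event, with $s=t-T$, gives
$$
\sum_i e^{b_iT}\,\mathbb P\big(\|\mathbf x_{i,t}\|^2\ge\eta e^{b_iT}\big)\ge c/2,\qquad 1\le T\le t .
$$
Sum over $T$ and use the geometric-series bound
$$
\sum_{T\ge1}e^{b_iT}\mathbf 1\{y\ge\eta e^{b_iT}\}\le\frac{y}{\eta(1-e^{-b_i})},\qquad y\ge0 .
$$
This gives $\sum_i\mathbb E\|\mathbf x_{i,t}\|^2\ge c't$ for some $c'>0$, so $J=\infty$. ∎

### A. General Fading and Interference

**Theorem 1 (General channel).** Under Assumptions 1 and 2, a stabilizing local policy exists iff some timetable, of some period $F$, satisfies
$$
q(S)\,e^{Fb(S)}<1\qquad\text{for all nonempty }S\subseteq\mathcal N. \tag{6}
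$$
In that case, its timetable-and-rest policy is stabilizing for all large $W$.

*Proof.* For sufficiency, take the periods of the timetable as blocks. In a quiet block with active set $S$, exactly the listed packets of $S$ are sent, and all fail. This has conditional probability at most $q(S)$. Hence (6) implies (4), and Lemma 1 applies.

For necessity, suppose that no timetable satisfies (6), and fix a local policy. We verify (5). Choose $n_0\ge1$ and $p_0>0$ such that all $n_0$-step transition probabilities of the fading chain are at least $p_0$. Consider the window of slots $s,\dots,s+T-1$.

If $T\le n_0$, then with conditional probability at least $g_{\min}^{Nn_0}$ all coins in the window are at most $g_{\min}$. Nothing is then delivered, which gives (5).

Let $T>n_0$. Define the *outage schedule* of loop $i$ as the packets it would have in the air during the window if it had no delivery there. Under that hypothesis, its plant states and ACKs are determined by $\mathcal G_s$, whatever the other loops do. Since the policy is local, each outage schedule is $\mathcal G_s$-measurable.

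Call a packet of an outage schedule *inner* if it lies within slots $s+n_0,\dots,s+T-1$. The inner packets form a timetable of period $T-n_0$. This timetable violates (6), so we can choose a $\mathcal G_s$-measurable nonempty set $S$ with
$$
q(S)\ge e^{-(T-n_0)b(S)}\ge e^{-Tb(S)}.
$$
Let $E$ be the event that the following three conditions hold.

1. Every packet in the outage schedules of $S$ that ends in the window but is not inner has a coin at most $g_{\min}$. There are at most $N(n_0+1)$ such packets.
2. The state $h_{s+n_0}$ attains the maximum in the definition of $q(S)$.
3. Every inner packet of $S$ has a coin at most its failure probability, computed with interference from the inner packets of $S$ only.

Conditions 1 and 3 involve different coins. By independence and the Markov property,
$$
\mathbb P(E\mid\mathcal G_s)\ge g_{\min}^{N(n_0+1)}\,p_0\,q(S).
$$

On $E$, no loop in $S$ has a delivery in the window. Otherwise, consider the first such delivery. Up to and including that slot, all loops in $S$ follow their outage schedules. If the packet is not inner, it fails by condition 1. If it is inner, its actual interference contains the interference used in condition 3, so it fails by Assumption 2. Both cases are contradictions.

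Taking $i\in S$ with $b_i=b(S)$ now gives (5), and Lemma 2 completes the proof. ∎

**Remark 1.** Plant-state information, randomization and signaling through collisions do not enlarge the stability region. However a controller behaves after successes, during a long outage it sees only failures, and so it follows a timetable.

### B. Static Collision Channel

Define
$$
a_i=\max_{l\in\mathcal L_i}\frac{-\ln g_i(l)}{l},\qquad \theta_i=\frac{b_i}{a_i},
$$
and let $l_i^\star$ be a maximizing length. The single-loop condition of [2] is $\theta_i<1$.

Let $\tau_1,\dots,\tau_N$ be independent exponential variables with rates $a_1,\dots,a_N$. Associate with loop $i$ the random rectangle $[0,\tau_i]\times[0,b_i]$, whose expected area is $\theta_i$.

**Theorem 2 (Collision channel).** Under Assumption 1, a stabilizing local policy exists on the static collision channel iff
$$
\Phi\triangleq\mathbb E\Big[\operatorname{area}\Big(\bigcup_{i\in\mathcal N}[0,\tau_i]\times[0,b_i]\Big)\Big]<1 . \tag{7}
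$$
If the loops are numbered so that $\rho_1\ge\dots\ge\rho_N$, then
$$
\Phi=\sum_{k=1}^N b_k\int_0^\infty e^{-a_kt}\prod_{j<k}\big(1-e^{-a_jt}\big)\,dt. \tag{8}
$$
In particular, if all links have the same length set and error function $g$, the condition is
$$
\min_l\ g(l)\prod_{k=1}^N\rho_k^{2l/k}<1. \tag{9}
$$

*Proof.* Let $\Phi(S)$ be the expected area of the union of the rectangles of $S$, so that $\Phi=\Phi(\mathcal N)$ and $\Phi(\emptyset)=0$. Integrating the height of the union gives
$$
\Phi(S)=\mathbb E\int_0^\infty b\big(\{i\in S:\tau_i>t\}\big)\,dt .
$$
For $S=\mathcal N$, splitting according to the smallest $k$ with $\tau_k>t$ gives (8). If all $a_i$ equal $a$, the $k$th integral in (8) is $1/(ak)$. Then (7) reads $\sum_kb_k/k<a$, which is (9).

Next we derive a recursion. Let $S\neq\emptyset$ and $a(S)=\sum_{i\in S}a_i$. The height equals $b(S)$ until the smallest $\tau_i$ with $i\in S$. This minimum has mean $1/a(S)$ and is attained by $i$ with probability $a_i/a(S)$. By the memoryless property,
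$$
\Phi(S)=\frac{b(S)+\sum_{i\in S}a_i\Phi(S\setminus i)}{a(S)} . \tag{10}
$$

*Necessity.* By Theorem 1, some timetable satisfies (6). Let $U(S)$ be the fraction of its slots in which at least one loop of $S$ transmits. Loop $i$ is the only transmitter from $S$ in exactly $F[U(S)-U(S\setminus i)]$ slots. When only $S$ transmits, all collision-free packets of $i$ lie in these slots. Since $g_i(l)\ge e^{-a_il}$,
$$
q(S)\ge\exp\Big(-F\sum_{i\in S}a_i\big[U(S)-U(S\setminus i)\big]\Big).
$$
Together with (6), this gives
$$
U(S)>\frac{b(S)+\sum_{i\in S}a_iU(S\setminus i)}{a(S)} .
$$
We have $U(\emptyset)=0$. By (10) and induction on $|S|$, it follows that $U(S)>\Phi(S)$ for all nonempty $S$. Hence $\Phi<U(\mathcal N)\le1$.

*Sufficiency.* For nonempty $X\subseteq\mathcal N$, let $\nu(X)$ be the expected area of the set of points covered by exactly the rectangles of $X$. Then $\nu\ge0$ and $\sum_X\nu(X)=\Phi$. Also,
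$$
\Phi(S)-\Phi(S\setminus i)=\sum_{X:\,X\cap S=\{i\}}\nu(X).
$$
So (10) can be rewritten as
$$
\sum_{i\in S}a_i\sum_{X:\,X\cap S=\{i\}}\nu(X)=b(S). \tag{11}
$$

Give each $X$ its own segment of $\lfloor F\nu(X)/\Phi\rfloor$ slots in the period. In this segment, each $i\in X$ sends as many consecutive packets of length $l_i^\star$ as fit. They cover at least $F\nu(X)/\Phi-L$ slots. When only $S$ transmits and $X\cap S=\{i\}$, they are collision-free. By (11),
$$
-\ln q(S)\ge\frac{Fb(S)}{\Phi}-2^NL\max_i a_i .
$$
If $\Phi<1$ and $F$ is large, the right-hand side exceeds $Fb(S)$ for all nonempty $S$. Thus (6) holds. ∎

**Remark 2.** For identical loops, (9) becomes $\min_lg(l)\rho^{2lH_N}<1$, that is, $\theta H_N<1$. For two different loops with $\rho_1\ge\rho_2$, (7) reads
$$
\theta_1+\frac{a_1}{a_1+a_2}\,\theta_2<1 .
$$
So the answer depends on the relative link qualities as well as on the loads $\theta_i$. In all cases, one packet length per loop suffices for stability.

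**Remark 3.** The timetable does not need exponentially many segments. Draw $n$ sets $X$ independently from $\nu/\Phi$, and give them segments of equal length. For a fixed $S$, score a draw by $a_i$ if $X\cap S=\{i\}$, and by $0$ otherwise. By (11), the mean score is $b(S)/\Phi$. By the Chernoff bound, the average score is at most $b(S)$ with probability at most
$$
\exp\Big(-\frac{n(1-\Phi)^2\min_ib_i}{2\max_ia_i}\Big).
$$
If $n\ge2N\max_ia_i/((1-\Phi)^2\min_ib_i)$, then with probability at least $1-(2/e)^N$ the average exceeds $b(S)$ for every $S$. Sufficiently long segments then give (6).

### C. Other Information Patterns

We compare local policies with three alternatives.

- A *fixed schedule* specifies all transmissions deterministically in advance.
- A *central scheduler* causally observes all plants and all ACKs.
- In a *clockless protocol*, each controller is a deterministic finite automaton. Its state specifies whether it idles or sends a packet of a given length. Its next state depends only on its current state and its own ACK. The automata are switched on in arbitrary slots, and the protocol is called stabilizing if $J<\infty$ for every choice of these slots.

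**Theorem 3 (Value of information).** Consider the static collision channel under Assumption 1.

(a) A stabilizing fixed schedule exists iff $\sum_i\theta_i<1$.

(b) A stabilizing central scheduler exists iff $\max_i\theta_i<1$.

(c) A stabilizing clockless protocol exists if some $\mathbf p\in[0,1]^N$ satisfies
$$
\sum_{i\in S}a_ip_i\prod_{j\in S\setminus i}(1-p_j)>b(S)\qquad\text{for all nonempty }S, \tag{12}
$$
and only if some $\mathbf p$ satisfies (12) with $\ge$ in place of $>$. For $N\ge2$ identical loops, such a protocol exists if $\theta<\bar\theta_N$ and does not exist if $\theta>\bar\theta_N$, where
$$
\bar\theta_N=1-N^{-1/(N-1)}\sim\frac{\ln N}{N}.
$$

*Proof.* (a) If $\sum_i\theta_i<1$, use a periodic schedule in which collision-free packets of length $l_i^\star$ from loop $i$ fill a fraction greater than $\theta_i$ of the slots. Then $\mathbb P(d_{i,t}>k)=O(e^{-(b_i+\epsilon)k})$ for some $\epsilon>0$, and (2) is bounded.

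Conversely, the collision-free packets ending in a window of $T$ slots have total length at most $T+L$. If $\sum_i\theta_i\ge1$, those of some loop $i$ have total length at most $\theta_i(T+L)$. They all fail with probability at least $e^{-b_i(T+L)}$, so Lemma 2 applies.

(b) Suppose $\max_i\theta_i<1$, and use the rest rule. At the start of each block, select an active loop $i$ with the largest $b_i$. While it remains active, it sends consecutive packets of length $l_i^\star$ within the block. The block is quiet with probability at most $e^{-a_i(F-L)}$, which gives (4) for large $F$.

Conversely, suppose $\theta_i\ge1$. Condition on $\mathcal G_s$ and on the coins of all other loops. The packets that loop $i$ sends if it has no delivery in the window are then determined. Those ending in the window have total length at most $T+L$. Hence $\mathbb P(D_i(s,T)\mid\mathcal G_s)\ge e^{-a_i(T+L)}$, and (5) holds.

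(c) Suppose (12) holds. Choose distinct large primes $P_1,\dots,P_N$. From the slot in which it is switched on, loop $i$ repeats a list of period $P_i$, consisting of one burst of $\lfloor p_iP_i/l_i^\star\rfloor$ consecutive packets of length $l_i^\star$. It obeys the rest rule and sends the listed packets that start while it is active. This requires finitely many states. The fraction $\tilde p_i$ of slots in its bursts tends to $p_i$ as $P_i\to\infty$.

Take $F=\prod_iP_i$. By the Chinese remainder theorem, every combination of phases occurs exactly once in a block, whatever the switch-on times. So $i$ is the only loop of $S$ with a listed packet in exactly
$$
F\tilde p_i\prod_{j\in S\setminus i}(1-\tilde p_j)
$$
slots. Such a slot belongs to a collision-free packet inside the block, unless that packet straddles an edge of the block or of another loop's burst. This excludes at most $L(2+2F\sum_j1/P_j)$ slots, a vanishing fraction of $F$. Thus (12) gives (4) for large primes, and Lemma 1 applies.

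Conversely, take any clockless protocol. If automaton $i$ sees only failures, its schedule is eventually periodic. Let $P_i$ be the period in slots and $p_i$ the fraction of slots used. Suppose that, for some $S$, the left-hand side of (12) is at most $b(S)-\epsilon$ with $\epsilon>0$.

Let $n_i(t)$ count the slots before $t$ in which $i$ is the only transmitter from $S$ in these all-failure schedules. Choose the switch-on slots independently and uniformly from $\{0,\dots,P_i-1\}$. In each sufficiently late slot, the transmission indicators are then independent with means $p_i$. By averaging, some fixed choice of switch-on slots has
$$
\sum_{i\in S}a_in_i(t)\le(b(S)-\epsilon)t+O(1).
$$
Loops outside $S$ can only add collisions. So the probability that $S$ has no delivery before $t$ is at least a constant times $e^{-(b(S)-\epsilon)t}$. By (2), the second moment of the most unstable loop in $S$ grows exponentially. This proves the necessary condition.

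Finally, consider identical loops. The function $k(1-\bar\theta_N)^{k-1}$ is log-concave in $k$ and equals $1$ at $k=1$ and $k=N$. It is therefore at least $1$ in between, and $p_i=\bar\theta_N$ satisfies (12) when $\theta<\bar\theta_N$.

Now let $\theta>\bar\theta_N$. Since $(1-1/N)^{N-1}\ge1/N$, we have $\bar\theta_N\ge1/N$, so $N\theta>1$. The necessary conditions for singletons force $\theta\le p_i\le1$. The function $\sum_ip_i\prod_{j\ne i}(1-p_j)$ is multilinear, so its maximum on this box is attained at a vertex. It is thus at most
$$
\max\{N\theta,1\}(1-\theta)^{N-1}=N\theta(1-\theta)^{N-1}<\theta .
$$
This violates the necessary condition for $S=\mathcal N$. ∎

**Remark 4.** Parts (a) and (b) are baselines, and (b) parallels the finding in [3] that only the most unstable process matters when one gateway serves all. For $N\ge2$, the rectangles show that
$$
\max_i\theta_i<\Phi<\sum_i\theta_i .
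$$
For identical loops, the critical load is $1/N$ with a fixed schedule, about $(\ln N)/N$ with a clockless protocol, $1/H_N$ with a local policy, and $1$ with a central scheduler.

### D. Spatial Reuse and Capture

The logarithmic law also holds on channels where overlapping packets can survive.

**Theorem 4 (Other interference models).** Consider identical loops, with $b_i=b$, on a static channel under Assumption 1.

(a) Let the loops be the vertices of a conflict graph with clique number $\omega$ and chromatic number $\chi$. A packet fails if it overlaps a neighbor's packet, and otherwise fails with probability $g(l)\in(0,1)$. A stabilizing local policy exists if $\theta H_\chi<1$, and only if $\theta H_\omega<1$. The condition is exact when $\chi=\omega$.

(b) Let all packets have length one and fail with probability $\gamma_m$ when $m$ loops transmit in total. Assume $0<\gamma_1\le\gamma_2\le\dots\le1$ and
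$$
0<\Lambda\triangleq-\sum_{m\ge1}\ln\gamma_m<\infty .
$$
Let $b_N^\star$ be the supremum of the values of $b$ for which $N$ loops have a stabilizing local policy. Then $b_N^\star\le\Lambda/H_N$, and $b_N^\star H_N\to\Lambda$ as $N\to\infty$.

*Proof.* (a) Restricting a timetable that satisfies (6) to a largest clique gives one that satisfies (6) for $\omega$ loops on a collision channel. Theorems 1 and 2 then give $\theta H_\omega<1$.

If $\theta H_\chi<1$, take a timetable satisfying (6) for $\chi$ virtual loops on a collision channel. Color the graph properly, and give each loop the list of its color. For a set $S$, choose one representative of each color occurring in $S$. A packet that is collision-free among these colors is also collision-free for its representative. So $q(S)$ is at most the corresponding probability for the virtual loops, and (6) holds.

(b) Put $f(m)=-m\ln\gamma_m$, $f(0)=0$ and $\Lambda_k=-\sum_{m\le k}\ln\gamma_m$. A timetable is now a sequence of transmitting sets. By Theorem 1 and rational approximation, a stabilizing local policy exists iff some distribution $\mu$ on sets $X\subseteq\mathcal N$ satisfies
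$$
\mathbb E_\mu f(|X\cap S|)>b\qquad\text{for all nonempty }S. \tag{13}
$$
For nonempty $X$, define
$$
\sigma(X)=\int_0^1p^{|X|-1}(1-p)^{N-|X|}\,dp .
$$
We have $\binom km\int_0^1p^{m-1}(1-p)^{k-m}dp=1/m$ for $1\le m\le k$. Hence $\sigma$ has total mass $H_N$, and for every set $Y$,
$$
\sum_X\sigma(X)f(|X\cap Y|)=\sum_{m=1}^{|Y|}\frac{f(m)}m=\Lambda_{|Y|}. \tag{14}
$$
Multiplying (13) by $\sigma(S)$ and summing over $S$ gives $bH_N<\mathbb E_\mu\Lambda_{|X|}\le\Lambda$.

For the lower bound, fix $k$ and put $C=2^k\Lambda/f(1)$. Let $\mu$ be proportional to $\sigma$ plus $C$ times the uniform distribution on subsets of $\mathcal N$. Before normalization, the first part contributes at least $\Lambda_k$ to (13) when $|S|\ge k$, by (14). The second part contributes at least $C2^{-k}f(1)=\Lambda$ when $|S|<k$. Therefore $b_N^\star\ge\Lambda_k/(H_N+C)$. Let $N\to\infty$ and then $k\to\infty$. ∎

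**Remark 5.** Part (b) covers Rayleigh fading that is independent across slots and transmitter–receiver pairs, with equal mean gains and a signal-to-interference-plus-noise threshold $\kappa>0$. In that model $1-\gamma_m=(1-\gamma_1)(1+\kappa)^{-(m-1)}$, so $\Lambda$ is finite.

## V. Numerical Results

We evaluate the conditions for the link used in [2], with $g(l)=0.8\times0.5^{l-1}$ and $l\le5$, on a collision channel. The best length for stability is $l^\star=5$, and $a=(\ln20)/5\approx0.599$. Table I gives the largest number of identical loops that can be stabilized, computed from Theorems 2 and 3.

**Table I. Largest number of stabilizable loops**

| $\rho$ | $\theta$ | Fixed schedule | Clockless protocol | Local policy | Central scheduler |
|---|---|---|---|---|---|
| 1.20 | 0.609 | 1 | 1 | 2 | any $N$ |
| 1.10 | 0.318 | 3 | 5 | 12 | any $N$ |
| 1.05 | 0.163 | 6 | 16 | 260 | any $N$ |

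The first row is the plant studied in [2]. Two copies of it can share the channel using only a clock and private ACKs, although no fixed schedule stabilizes them. Three copies cannot be stabilized by any local policy. As the load $\theta$ decreases, the number of loops supported by local policies grows exponentially in $1/\theta$.

## VI. Conclusions

We have determined when synchronized, one-step controllable loops with private ACKs and bounded packet lengths can be stabilized on a shared channel. Under ergodic finite-state fading and positive, monotone error probabilities, a periodic timetable with a rest after each success attains the whole stability region. On the static collision channel this region is given by the single inequality (7), which for identical loops multiplies the single-loop load by $H_N$. Open problems include the minimum cost inside the region, the effect of finite payloads, and whether controllers with unbounded memory can attain (7) without a common clock.
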